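# A Conditional Sharp Rank Threshold for the Direct Computation of the Canonical Decomposition of Tall Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous matrix diagonalization yields the canonical decomposition of a generic $(I\times J\times K)$-tensor of rank $R\le K\le (I-1)(J-2)/2$. The decomposition often remains unique for much larger $R$. We show that, if random rank-metric codes are hard to decode and $K$ exceeds $I$ and $J$ by a polynomial factor, then no direct method of polynomial size works between rank $(1+o(1))K$ and the generic rank. A direct method is an exact rational reduction to an eigenvalue problem. Under a corresponding additional hypothesis for the Hamming metric, we treat all formats of any fixed order. There direct methods stop by rank $(1+o(1))u_1+n^{\delta}u_2$ for every $\delta>0$, where $n$ is the number of entries and $u_1\ge u_2$ are the two largest generic ranks of matrix unfoldings. The same bounds hold for efficiently computable polynomial equations for tensor rank. Iterative approximation methods are not covered.

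**Key words.** multilinear algebra, canonical decomposition, simultaneous matrix diagonalization, border rank, MinRank, hitting set

**AMS subject classifications.** 15A69, 68Q17, 14N07

## 1. Introduction.

Two questions govern the use of a tensor decomposition: how many terms are determined by the data, and how many can be computed. For tensors with one long mode, De Lathauwer [10] addressed both by a reduction to simultaneous matrix diagonalization. The reduction requires that the rank not exceed the long dimension. We show that, under hardness hypotheses from coding theory, this requirement is asymptotically necessary for every method of the same general kind.

Section 1.1 contains the basic definitions, section 1.2 reviews earlier work, and section 1.3 describes the results.

### 1.1. Basic definitions.

DEFINITION 1.1. *The* rank *of an $(I_1\times\cdots\times I_N)$-tensor $\mathcal T$ is the least $R$ for which*

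$$\mathcal T=\sum_{i=1}^R U_i^{(1)}\circ\cdots\circ U_i^{(N)},\tag{1.1}$$

*where $\circ$ is the outer product. A shortest expression (1.1) is a* canonical decomposition *(CANDECOMP).*

We write $\mathsf S_R$ for the set of complex tensors of rank at most $R$ in a given format. The tensors in its closure have *border rank* at most $R$. The *generic rank* $R_{\rm gen}$ is the least $R$ for which $\mathsf S_R$ is dense. With $n=I_1\cdots I_N$, a count of parameters gives

$$R_{\rm gen}\ge n/(I_1+\cdots+I_N-N+1).\tag{1.2}$$

DEFINITION 1.2. *A partition of the modes into nonempty sets $S,S^c$ defines an* unfolding *of $\mathcal T$ into an $(I_S\times I_{S^c})$ matrix, where $I_S=\prod_{\nu\in S}I_\nu$. Its* capacity *is $\min(I_S,I_{S^c})$. We denote by $u_1\ge u_2$ the two largest capacities, counting each unordered partition once.*

*Example* 1. For an $(I\times J\times K)$-tensor with $I\le J\le K\le IJ$, we have $u_1=K$ and $u_2=J$.

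### 1.2. Computation of the canonical decomposition.

Consider a third-order tensor with factor matrices $\mathbf A,\mathbf B,\mathbf C$. If $\mathbf C$ has full column rank, the slices of the tensor span the same space as the matrices $A_iB_i^T$. The algorithm of [10] finds these matrices by linearizing the $(2\times2)$ minors and diagonalizing the solutions simultaneously. Johnston, Lovitz, and Vijayaraghavan [15] found an error in the original generic analysis, and gave a new analysis that covers all orders. Dastidar, Weicht, and Wein [9] proved generic success for

$$R\le\min\{K,\ (I-1)(J-2)/2\}.\tag{1.3}$$

For $I\le J\le K=O(J)$ and $I\to\infty$, Kothari, Moitra, and Wein [18] reach rank $(1-\eta)(J+K)$ for every fixed $\eta>0$.

Uniqueness extends much further. For $3\le I\le J\le K$, it holds generically over $\mathbb C$ when $R\le IJK/(I+J+K-2)-K$ [5]. In the format $m\times m\times m^{3/2}$, for instance, about $m^2$ terms are identifiable, whereas (1.3) stops at $m^{3/2}$.

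Unconditional obstructions are known for particular techniques. Linear rank methods cannot certify rank above $2^Nm^{\lfloor N/2\rfloor}$ in the format $m\times\cdots\times m$ [11]. Flattenings of Koszul type cease to be rank additive beyond $J+K$, and flattenings of degree $d$ do so beyond $C(d)K$ [18]. For random components there are lower bounds against low-degree estimators [21]. Whether *all* efficiently computable equations fail is the question of algebraic natural proofs [12, 13]. For slice rank and minrank varieties, it is shown in [4], under a complexity hypothesis, that *some* equations must be hard.

### 1.3. This paper.

We consider arbitrary exact rational procedures of polynomial size that end in an eigenvalue problem. Our hypotheses say that noisy words of a random linear code cannot be efficiently distinguished from random words. Under these hypotheses we prove that, for fixed order and fixed $\delta>0$, no such procedure exists when

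$$\bigl(1+(\log n)^{-1/2}\bigr)u_1+n^\delta u_2\ \le\ R\ <\ R_{\rm gen}.\tag{1.4}$$

The main point is the coefficient of $u_1$, which tends to 1. When $u_1$ exceeds $u_2$ by a polynomial factor, (1.4) leaves no room even for a gain by a constant factor. In the format $m\times m\times m^{3/2}$, the algorithm of [10] therefore reaches the largest possible rank up to a factor $1+o(1)$. When $u_2$ is comparable to $u_1$, as for cubic formats, we determine only the exponent.

The proof has two parts. First, the hypotheses allow us to replace a long list of arbitrary matrices by matrices of small rank, modulo a short list of rank-1 matrices. This alone costs an unbounded number of terms per matrix. Second, we apply the replacement to large matrices whose *blocks* are the slices of the tensor. The blocks of a matrix of small rank can be produced together at a cost of $1+o(1)$ terms per block, by rectangular matrix multiplication.

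Section 2 sets up the model and the hypotheses. Third-order tensors are treated in section 3 and higher orders in section 4. Section 5 gives examples.

*Notation.* We write vectors as $A$, matrices as $\mathbf A$, tensors as $\mathcal A$, and sets as $\mathsf A$. Unit coordinate vectors are denoted by $E_i$. Logarithms are to base 2.

All objects depend on an integer $n$ that tends to infinity along some sequence, and inequalities are meant for large $n$. In the theorems, $n$ is the number of entries of the tensor. In the lemmas, all dimensions and lengths of lists are only required to be $n^{O(1)}$. Orders of tensors are fixed.

## 2. Direct methods and random codes.

### 2.1. Direct methods and equations.

A *program* is a sequence of additions, subtractions, and multiplications that starts from the variables and the constant 1. An integer polynomial is *easy* if it has $n^{O(1)}$ variables and a program of length $n^{O(1)}$. It is *tame* if, in addition, its degree and the bit lengths of its coefficients are $n^{O(1)}$. Determinants of size $n^{O(1)}$ are tame [3].

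We fix one of these two classes and call its members *admissible*. The choice determines the field in the hypotheses of section 2.2. A map is admissible if its components are, and a family of maps is admissible if the bounds are uniform over the family. We use two elementary facts, valid for either class.

- The composition of two admissible maps is admissible.
- In a nonzero admissible polynomial, any subset of the variables can be given integer values so that the result is nonzero and admissible. Indeed, the degree is at most $2^{n^{O(1)}}$, so integers with $n^{O(1)}$ bits suffice.

DEFINITION 2.1. *A* direct method for rank $R$ *consists of a monic polynomial $\chi(z)$ of degree $R$ and vectors $U^{(1)}(z),\dots,U^{(N)}(z)$ of polynomials of degree less than $R$. Their coefficients are quotients of admissible polynomials, with a common denominator $Q$, in the entries of $\mathcal T$ and in auxiliary variables $\theta$. We require that $Q\neq0$ and*

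$$\mathcal T=\sum_{\chi(z)=0}U^{(1)}(z)\circ\cdots\circ U^{(N)}(z)\tag{2.1}$$

*for a set of real factor matrices in (1.1) and values of $\theta$ that has positive Lebesgue measure. Roots are counted with multiplicity.*

The variables $\theta$ account for random choices, and $\chi$ is the characteristic polynomial of the final eigenvalue problem. Pivoting and other branching add nothing, since one of the finitely many branches must succeed on a set of positive measure. Polynomially many rational operations give quotients of easy polynomials. A bounded number of rounds of linear systems of polynomial size gives quotients of tame polynomials.

The algorithm of [10] fits this definition.

PROPOSITION 2.2. *A tame direct method that succeeds generically exists in the following cases:*

(i) *$N=3$ and (1.3) holds;*

(ii) *all dimensions are at least 2, and $R\le\min(I_S,I_{S^c}/16)$ for an unfolding with $|S^c|\ge2$.*

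*Proof.* In case (i), let $S$ consist of the third mode. Write the transposed unfolding as $\mathbf T=\mathbf X\mathbf Y^T$, where the columns of $\mathbf X$ are the rank-1 tensors in the modes $S^c$. Generically $\mathbf X$ and $\mathbf Y$ have rank $R$. A fixed set of $R$ columns of $\mathbf T$ then gives a factorization $\mathbf T=\mathbf E\mathbf F^T$, with $\mathbf X=\mathbf E\mathbf W$ for a nonsingular $\mathbf W$.

Consider the symmetric matrices $\mathbf M$ for which $\mathbf E\mathbf M\mathbf E^T$ satisfies the linearized quadratic equations of the rank-1 tensors. Generically these are exactly the matrices $\mathbf W\Lambda\mathbf W^T$ with $\Lambda$ diagonal. In case (i) this is [9, Theorem 2.5]. In case (ii) it is the statement proved for [15, Theorem 2]. The bound there is at least $(a-1)(b-1)/4\ge ab/16$ when $S^c$ is split into two groups of dimensions $a,b\ge 2$.

Take two solutions $\mathbf M_1,\mathbf M_2$ with generic coefficients $\theta$, and let $\chi$ be the characteristic polynomial of $\mathbf M_1\mathbf M_2^{-1}$. Its roots are distinct, and at these roots the matrices

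$$\mathbf E\,\operatorname{adj}(z\mathbf I-\mathbf M_1\mathbf M_2^{-1})\,\mathbf F^T/\chi'(z)$$

are the unfolded rank-1 terms. The factors of a term are its fibers through the entry $(1,\dots,1)$, one of them divided by the $(N-1)$th power of that entry. Division modulo $\chi$ is a linear system. The whole procedure thus uses a bounded number of rounds of Cramer's rule. ∎

DEFINITION 2.3. *A set $\mathsf X\subset\mathbb C^m$, depending on $n$, is* hitting *if no admissible polynomial is nonzero and vanishes on $\mathsf X$ for infinitely many $n$.*

A superset of a hitting set is hitting, and a set is hitting if its closure is. To say that $\mathsf S_R$ is hitting is to say that tensors of rank $R$ satisfy no admissible equation.

LEMMA 2.4. *If $R<R_{\rm gen}$ and $\mathsf S_R$ is hitting, then there is no direct method for rank $R$.*

*Proof.* Suppose there is one, and let $\mathbf C_\chi$ be the companion matrix of $\chi$. An entry of the right-hand side of (2.1) equals $\operatorname{tr}\prod_\nu u^{(\nu)}_{i_\nu}(\mathbf C_\chi)$. Hence the entries of the difference of the two sides, multiplied by $Q^{NR}$, are admissible polynomials in $(\mathcal T,\theta)$.

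One of them, say $P$, is nonzero, since otherwise $\mathsf S_R$ would be dense. After substitution of (1.1), $P$ vanishes on a set of positive measure, and hence identically. Fixing $\theta$ gives a nonzero admissible polynomial that vanishes on $\mathsf S_R$. ∎

### 2.2. The hypotheses.

We consider two kinds of *errors of size at most $r$*. In the *rank metric* they are $(M\times M)$ matrices of rank at most $r$, viewed as vectors of length $m=M^2$. In the *Hamming metric* they are vectors of length $m=M$ with at most $r$ nonzero entries.

Over $\mathbb F_p$, choose an $(m\times k)$ matrix $\mathbf G$, a vector $Z$, and an error $V$ of size at most $r$, independently and uniformly. The *decisional decoding problem* is to distinguish $(\mathbf G,\mathbf GZ+V)$ from a uniformly random pair.

HYPOTHESIS R (rank metric) and HYPOTHESIS H (Hamming metric). *Fix $\gamma>0$, and let $k,r\le M^{O(1)}$ satisfy*

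$$r\ge\log^2M,\qquad kr\ge M^{1+\gamma}.\tag{2.2}$$

*Then no Boolean circuits of size $M^{O(1)}$ solve the decisional decoding problem with advantage at least $1/M$ for infinitely many $M$.*

If admissible means tame, we assume the hypotheses only for $p=2$. If admissible means easy, we assume them for all sequences of primes with $\log p\le M^{O(1)}$. **Every result below holds in both settings.**

Hypothesis R concerns the random MinRank problem. For $r\le M$, the range (2.2) lies within the range in which all known attacks take superpolynomial time; see [8, section 3.1] and [2]. For $r\ge M$ the error is uniform, and the hypothesis is trivially true. Hypothesis H is a form of learning parity with low noise; see [1] for the binary problem and [14] for large fields. Both hypotheses are unproved.

### 2.3. Hitting sets.

The first part of the next lemma is the algebraic form of the hybrid argument; cf. [16].

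LEMMA 2.5.

(i) *Let $\Psi$ be an admissible family of maps $\psi(G,\xi)$ such that the set of all pairs $(G,\psi(G,\xi))$ is hitting. Then the set of all lists*

$$(G,\psi_1(G,\xi_1),\dots,\psi_H(G,\xi_H)),\qquad \psi_s\in\Psi,$$

*is hitting. The variable $G$ may be absent.*

(ii) *Let $\Phi$ be an admissible family of maps $\phi(X,\theta)$ whose values together form a hitting set. If $\mathsf X$ is hitting, then the values with $X\in\mathsf X$ form a hitting set.*

*Proof.* (i) Let a nonzero admissible $P$ vanish on the lists. Let $j$ be the largest index for which

$$P(G,\psi_1(G,\xi_1),\dots,\psi_j(G,\xi_j),Y_{j+1},\dots,Y_H)$$

is a nonzero polynomial for some $\psi_1,\dots,\psi_j$. Then $0\le j<H$. Fix all variables other than $G$ and $Y_{j+1}$ so that the polynomial stays nonzero and admissible. By maximality of $j$, it vanishes on all pairs $(G,\psi(G,\xi))$. This can happen for only finitely many $n$.

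(ii) Let $P$ be nonzero and admissible. For large $n$ there is a $\phi$ with $P\circ\phi\ne0$. Fix $\theta$ so that this polynomial stays nonzero and admissible. For large $n$ it does not vanish on $\mathsf X$. ∎

We refer to (ii) as *substitution*. It implies that a surjective admissible map takes hitting sets to hitting sets. In particular, we may discard coordinates.

LEMMA 2.6. *Assume Hypothesis R or H, and use the corresponding metric. Suppose that $M\ge n^{\gamma}$, $r\ge\log^4n$, and $kr\ge Mn^{\gamma}$ for a fixed $\gamma>0$. Then the set of complex lists*

$$(\mathbf GZ_1+V_1,\ \dots,\ \mathbf GZ_H+V_H),$$

*where $\mathbf G$ has $k$ columns and each $V_s$ is an error of size at most $r$, is hitting.*

*Proof.* The errors are the values of an admissible family of maps: products of an $(M\times r)$ and an $(r\times M)$ matrix, or vectors with a prescribed support. By Lemma 2.5(i), it suffices to exclude a nonzero admissible $P$ with

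$$P(\mathbf G,\mathbf GZ+V)=0.\tag{2.3}$$

With the errors parametrized, (2.3) is a set of identities over $\mathbb Z$. It therefore holds over every field.

*The easy case.* Let $P$ have a program of length at most $s$, with $s$ large. Its degree is at most $2^s$, and its coefficients are bounded by $2^{2^s}$. A nonzero coefficient has at most $2^s$ prime divisors. Hence $P$ is nonzero modulo some prime $p$ between $2^{s+1}$ and $2^{3s}$.

Over $\mathbb F_p$, the test $P=0$ accepts every noisy codeword. By the Schwartz–Zippel lemma, it accepts a uniform pair with probability at most $1/2$. This contradicts the hypothesis.

*The tame case.* Let $2^v$ be the largest power of 2 dividing all coefficients of $P$, and let $\bar P\neq0$ be the reduction of $P/2^v$ modulo 2. It also satisfies (2.3). Choose $\kappa=O(\log n)$ with $2^\kappa>10\deg P$, and put $\mathbb F=\mathbb F_{2^\kappa}$.

We can evaluate $\bar P$ over $\mathbb F$ in polynomial time. To do so, run the program for $P$ in $\mathbb Z[x]/(2^{v+1},g)$, where $g$ is a monic lift of a polynomial defining $\mathbb F$, and divide by $2^v$. Here $v=n^{O(1)}$.

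Suppose we are given a binary $\mathbf G$ and $\kappa$ binary words. The words are either all uniform or all independent noisy codewords with errors of size at most $\lfloor r/\kappa\rfloor$. Combine them, using a basis of $\mathbb F$ over $\mathbb F_2$, into a word $Y$ over $\mathbb F$. Then $Y$ is uniform in the first case. In the second case $Y=\mathbf GZ+V$, with $V$ of size at most $r$.

For the given $\mathbf G$, expand in indeterminates $\tau,\mathbf G',X$:

$$\bar P(\mathbf G+\tau\mathbf G',X)=\tau^jP_0(\mathbf G',X)+O(\tau^{j+1}),\qquad P_0\ne0.$$

Apply (2.3) to $\mathbf G+\tau\mathbf G'$ and take the coefficient of $\tau^j$. This gives $P_0(\mathbf G',\mathbf GZ+V)=0$.

Now draw $\mathbf G'$ and $Y'$ uniformly over $\mathbb F$. By interpolation, compute the orders of vanishing at $\tau=0$ of $\bar P(\mathbf G+\tau\mathbf G',Y)$ and $\bar P(\mathbf G+\tau\mathbf G',Y')$. Accept if the first order is larger. Noisy codewords are accepted whenever $P_0(\mathbf G',Y')\ne0$, which has probability at least $0.9$. Uniform words are accepted only if $P_0(\mathbf G',Y)=0$, which has probability at most $0.1$.

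Changing the $\kappa$ words one at a time, and fixing the auxiliary random choices, gives a circuit for a single word with advantage at least $0.8/\kappa$. The parameters $M,k,\lfloor r/\kappa\rfloor$ satisfy (2.2) for some fixed exponent. This contradicts the hypothesis. ∎

From now on we fix a small $\gamma>0$ and put

$$w=\lceil n^\gamma\rceil,\qquad \varepsilon=(\log n)^{-1/2},\qquad t_0=\lceil4\log\log n\rceil,\qquad r_0=2^{t_0}.$$

## 3. The third-order case.

In this section we assume only Hypothesis R.

### 3.1. Reduction to slices of small rank.

We begin with a coarse bound for cubic tensors.

LEMMA 3.1. *In the format $m\times m\times m$, the set $\mathsf S_{mw^4}$ is hitting.*

*Proof.* Let $M=kw$ and $a,b\le M$. We claim that if $\mathsf S_\rho$ is hitting in the format $a\times b\times k$, then $\mathsf S_{\rho+Mw^2}$ is hitting in the format $a\times b\times M$.

Apply Lemma 2.6 with $r=w^2$, and discard superfluous rows and columns. It shows that the tensors with slices

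$$\mathbf Y_s=\sum_{i=1}^k z_{is}\mathbf G_i+\mathbf V_s,\qquad \operatorname{rank}\mathbf V_s\le w^2,\quad 1\le s\le M,$$

form a hitting set. By substitution, we may restrict the tensor with slices $\mathbf G_1,\dots,\mathbf G_k$ to $\mathsf S_\rho$. The sums over $i$ then form a tensor of rank at most $\rho$, and the matrices $\mathbf V_s$ contribute at most $Mw^2$ terms. This proves the claim.

Apply the claim once in each mode to pass from the cube of side $w^{j-1}$ to the cube of side $w^j$. The rank increases by at most $3w^{j+2}$. Starting from $j=0$, we find that $\mathsf S_{w^{j+3}}$ is hitting in the cube of side $w^j$. Take the least $j$ with $w^j\ge m$ and discard coordinates. Since $m=n^{O(1)}$, the number of steps is bounded. ∎

LEMMA 3.2. *Let $a\ge b$. The set of lists of $(a\times b)$ matrices of the form*

$$\mathbf Y_s=\mathbf V_s+\sum_{i=1}^{aw^6}z_{is}A_iB_i^T,\qquad \operatorname{rank}\mathbf V_s\le r_0,\quad 1\le s\le H,\tag{3.1}$$

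*is hitting.*

*Proof.* Apply Lemma 2.6 with $M=aw$, $k=aw^2$, and $r=r_0$. The columns of $\mathbf G$ are the slices of an $(M\times M\times k)$-tensor. By Lemma 3.1 and substitution, we may restrict this tensor to rank at most $kw^4=aw^6$. Then discard superfluous rows and columns. ∎

The number of common terms in (3.1) does not depend on $H$.

### 3.2. One term per slice.

For a $(c_1I_1\times\cdots\times c_dI_d)$-tensor $\mathcal V$, let $\operatorname{cut}(\mathcal V)$ be the $(I_1\times\cdots\times I_d\times c)$-tensor whose slices are the $c=c_1\cdots c_d$ blocks of $\mathcal V$. Clearly $\operatorname{rank}\operatorname{cut}(\mathcal V)\le c\operatorname{rank}\mathcal V$. With suitable numbers of blocks, the factor $\operatorname{rank}\mathcal V$ can almost be removed.

Define the matrix multiplication tensor

$$\mathcal B(a,b,r)=\sum_{\alpha=1}^a\sum_{\beta=1}^b\sum_{l=1}^rE_{(\alpha,l)}\circ E_{(\beta,l)}\circ E_{(\alpha,\beta)}.$$

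Brockett and Dobkin [7] showed that a matrix product with small inner dimension needs only $1+o(1)$ multiplications per entry. We prove the border rank version that we need, which requires no hypothesis.

LEMMA 3.3. *Let $q\ge2$, $h=\binom{2q-2}{q-1}$, and $t\ge1$. The border rank of $\mathcal B(q^t,h^t,2^t)$ is at most $(1+3/q)^t(qh)^t$. The same bound holds for $\operatorname{cut}(\mathbf V)$ whenever $\mathbf V$ is a $(q^tI\times h^tJ)$ matrix of rank at most $2^t$.*

*Proof.* First let $t=1$. The slices of $\mathcal B(q,h,2)$ form a basis of the space of matrices $\operatorname{diag}(\mathbf Z,\mathbf Z)$ with $\mathbf Z\in\mathbb C^{q\times h}$.

Identify $\mathbb C^h$ with the space of symmetric tensors of order $q-1$ on $\mathbb C^q$. For $X\in\mathbb C^q$, let $P(X)\in\mathbb C^h$ be its $(q-1)$th outer power. The rank-1 matrices $XP(X)^T$ span a space $\mathsf W$, which is a copy of the symmetric tensors of order $q$. Thus $\dim\mathsf W=\binom{2q-1}{q}<2h$.

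Choose $X_1,\dots,X_h$ such that the vectors $P_j=P(X_j)$ form a basis of $\mathbb C^h$. The matrices $\mathbf Z_{ij}=E_iP_j^T$ then form a basis of $\mathbb C^{q\times h}$. Let $D_{ij}$ be the derivative of $P$ at $X_j$ in the direction $E_i$. Differentiating $XP(X)^T$ shows that

$$\mathbf W_{ij}=\mathbf Z_{ij}+X_jD_{ij}^T\in\mathsf W.$$

For $\tau\ne0$ we have

$$\begin{pmatrix}E_i\\-\tau^{-1}X_j\end{pmatrix}\begin{pmatrix}P_j^T&\tau D_{ij}^T\end{pmatrix}+\begin{pmatrix}0&0\\\tau^{-1}X_jP_j^T&\mathbf W_{ij}\end{pmatrix}=\begin{pmatrix}\mathbf Z_{ij}&\tau E_iD_{ij}^T\\0&\mathbf Z_{ij}\end{pmatrix}.\tag{3.2}$$

The first summands are $qh$ matrices of rank 1. All the second summands lie in the span of $h+\dim\mathsf W\le3h$ matrices of rank 1. The right-hand sides are therefore the slices of a tensor of rank at most $(q+3)h$. Letting $\tau\to0$ proves the bound for $t=1$.

The tensor $\mathcal B(q^t,h^t,2^t)$ is the $t$th Kronecker power of $\mathcal B(q,h,2)$, and border rank is submultiplicative. This gives the bound for all $t$.

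Finally, write $\mathbf V=\sum_lA_lB_l^T$. In the first mode, map $E_{(\alpha,l)}$ to block $\alpha$ of $A_l$. In the second mode, map $E_{(\beta,l)}$ to block $\beta$ of $B_l$. These linear maps take $\mathcal B(q^t,h^t,2^t)$ to $\operatorname{cut}(\mathbf V)$, and they do not increase border rank. ∎

From now on we take $q=\lceil(\log n)^{2/3}\rceil$. Since $h\le4^q$, we have

$$(qh)^t\le w\quad\text{and}\quad(1+3/q)^t\le1+\varepsilon\qquad\text{whenever } t=O(\log\log n).\tag{3.3}$$

We can now prove the main result for third-order tensors.

THEOREM 3.4. *Assume Hypothesis R. Let $I\le J$ and $n=IJK$, and fix $\delta>0$. If*

$$R\ge(1+\varepsilon)K+n^\delta J,$$

*then $\mathsf S_R$ is hitting in the format $I\times J\times K$. If also $R<R_{\rm gen}$, there is no direct method for rank $R$.*

*Proof.* Put $c=(qh)^{t_0}\le w$ and $H=\lceil K/c\rceil$. Take $H$ matrices $\mathbf Y_s$ of size $q^{t_0}I\times h^{t_0}J$. Cut each into $c$ blocks, and use the first $K$ blocks as slices. This is a surjective linear map onto the space of $(I\times J\times K)$-tensors. It therefore takes the lists (3.1), transposed if necessary, to a hitting set.

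We bound the border rank of a tensor in this set. Both dimensions of $\mathbf Y_s$ are at most $wJ$, so (3.1) has at most $Jw^7$ common terms. Each has $c$ blocks of rank at most 1. Together they contribute rank at most $Jw^8$. By Lemma 3.3 and (3.3), the matrices $\mathbf V_s$ contribute border rank at most

$$(1+\varepsilon)cH\le(1+\varepsilon)K+2w.$$

For $\gamma<\delta/9$, the total is at most $R$. Hence the closure of $\mathsf S_R$ contains a hitting set. The last assertion follows from Lemma 2.4. ∎

COROLLARY 3.5. *Assume Hypothesis R. Let $I\le J$ and $n=IJK$, and suppose that, for a fixed $\delta>0$,*

$$n^\delta J\le K\le(I-1)(J-2)/2.$$

*Then a direct method exists for $R\le K$, and none exists for $(1+2\varepsilon)K\le R<R_{\rm gen}$.*

*Proof.* Use Proposition 2.2(i), and Theorem 3.4 with $\delta/2$ in place of $\delta$. ∎

*Remark* 1. The proof of Lemma 2.4 still works when $\chi$ has any degree below $R_{\rm gen}$. In Corollary 3.5 we have $R_{\rm gen}\ge(1-o(1))IJ$ by (1.2). So, under Hypothesis R, a direct method cannot decompose generic tensors of rank $\lceil(1+2\varepsilon)K\rceil$ even if it may use $0.99\,IJ$ terms.

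## 4. The higher-order case.

In this section we assume both hypotheses.

### 4.1. Splitting a mode.

Consider two modes of dimensions $a\ge b$. An unfolding either keeps them together or separates them. In the first case they act as one mode of dimension $ab$. In the second case they act as one mode of dimension $a/b$, with both sides multiplied by $b$. This is the sum-or-difference alternative of number partitioning [17]. We show that hitting sets obey the same recursion.

The first lemma uses a recursive replacement of a matrix by a low-rank matrix plus a sparse one. The same idea underlies the trapdoored matrices of [6, 20].

LEMMA 4.1. *Consider the lists $(B_1,\dots,B_H)$ of vectors in $\mathbb C^b$ for which there exist $2bw$ vectors $D_j$ such that each $B_i$ is a linear combination of at most $w^3$ of them. These lists form a hitting set.*

*Proof.* We prove the following statement by induction on $j$, for bounded $j$. The lists $B_i=\mathbf DX_i$ in $\mathbb C^{w^j}$ form a hitting set, where $\mathbf D$ has $1+w+\cdots+w^j$ columns and each $X_i$ has at most $1+jw^2$ nonzero entries.

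For $j=0$ every list has this form. For $j\ge1$, apply Lemma 2.6 in the Hamming metric with $M=w^j$, $k=w^{j-1}$, and $r=w^2$. The lists $\mathbf GZ_i+V_i$ form a hitting set. By substitution, we may take $Z_i=\mathbf DX_i$ as in the statement for $j-1$. Then

$$B_i=\begin{pmatrix}\mathbf G\mathbf D&\mathbf I\end{pmatrix}\begin{pmatrix}X_i\\V_i\end{pmatrix}$$

has the required form. To finish, take the least $j$ with $w^j\ge b$ and discard coordinates. ∎

LEMMA 4.2. *Let $a\ge b$, let $\mathsf F$ be a format, and suppose that $\mathsf S_\rho$ is hitting in the format $\lceil a/b\rceil\times\mathsf F$. Let $\mathcal Z_1(\theta),\dots,\mathcal Z_H(\theta)$ be tensors of format $\mathsf F$ with admissible entries. Suppose that the tensors*

$$\sum_s\mathbf Y_s\circ\mathcal Z_s(\theta),\tag{4.1}$$

*with arbitrary $(a\times b)$ matrices $\mathbf Y_s$ and arbitrary $\theta$, form a hitting set. Then so do the $(a\times b\times\mathsf F)$-tensors*

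$$\sum_s\mathbf V_s\circ\mathcal Z_s(\theta)+\mathcal T',\qquad \operatorname{rank}\mathbf V_s\le r_0,\quad\operatorname{rank}\mathcal T'\le bw^{10}\rho.\tag{4.2}$$

*Proof.* Substitute (3.1) into (4.1). This gives the first sum in (4.2), with remainder

$$\sum_{i=1}^{aw^6}A_i\circ B_i\circ\mathcal W_i.$$

We enlarge the set by allowing arbitrary tensors $\mathcal W_i$. Next substitute the lists of Lemma 4.1 for $(B_i)$ and expand. The remainder becomes a sum of at most $aw^9$ terms $A\circ D_j\circ\mathcal W$, in which $j$ takes at most $2bw$ values.

For each $j$, divide the terms containing $D_j$ into groups of $\lceil a/b\rceil$, padding the last group with zeros. There are at most $bw^9+2bw\le bw^{10}$ groups in all. Enlarging the set again, we obtain a hitting set with remainders

$$\sum_{g=1}^{bw^{10}}\ \sum_{l=1}^{\lceil a/b\rceil}A_{gl}\circ D_g\circ\mathcal W_{gl},$$

where all $A_{gl}$, $D_g$, and $\mathcal W_{gl}$ are arbitrary.

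For each $g$, the tensors $\mathcal W_{gl}$ are the slices of a tensor of format $\lceil a/b\rceil\times\mathsf F$. By both parts of Lemma 2.5, we may restrict all these tensors to $\mathsf S_\rho$ at once. Each inner sum then has rank at most $\rho$. ∎

To use this lemma, let $u'$ be the largest capacity of the format $\lceil a/b\rceil\times\mathsf F$. Let $u_{\rm sep}$ be the largest capacity of an unfolding of $a\times b\times\mathsf F$ that separates the first two modes. Split the modes of $\mathsf F$ into groups of total dimensions $f_1,f_2$, where an empty group has dimension 1. Then $b\min(\lceil a/b\rceil f_1,f_2)\le2\min(af_1,bf_2)$, and hence

$$bu'\le2u_{\rm sep}.\tag{4.3}$$

LEMMA 4.3. *In any format of order $N\ge2$ with largest capacity $u$, the set $\mathsf S_{w^{11N}u}$ is hitting.*

*Proof.* For $N=2$, every matrix has rank at most $u$. For $N\geq3$, write the format as $a\times b\times\mathsf F$ with $a\ge b$.

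The capacities of $ab\times\mathsf F$ are at most $u$. By induction, the sums (4.1) with $H=w^{11(N-1)}u$ and arbitrary rank-1 tensors $\mathcal Z_s$ form a hitting set. Also by induction, we may take $\rho=w^{11(N-1)}u'$ in Lemma 4.2. By (4.3), the tensors (4.2) then have rank at most

$$(r_0+2w^{10})\,w^{11(N-1)}u\le w^{11N}u.\qquad∎$$

### 4.2. The threshold.

We first extend Lemma 3.3 to higher orders.

LEMMA 4.4. *Let $d\ge2$. Put $c_1=q^t$, $c_d=h^t$, and $c_j=(qh)^t$ for $1<j<d$, so that $c=(qh)^{t(d-1)}$. If a $(c_1I_1\times\cdots\times c_dI_d)$-tensor $\mathcal V$ has rank at most $2^t$, then $\operatorname{cut}(\mathcal V)$ has border rank at most $(1+3/q)^{t(d-1)}c$.*

*Proof.* For $j=1,\dots,d-1$, place a copy of $\mathcal B(q^t,h^t,2^t)$ in the modes $j$, $j+1$, and $d+1$, giving the other modes dimension 1. By Lemma 3.3, the Kronecker product of these tensors satisfies the stated bound. It equals

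$$\sum_{\alpha_1,\dots,\alpha_d}\ \sum_{l_1,\dots,l_{d-1}}E_{(\alpha_1,l_1)}\circ E_{(\alpha_2,l_1,l_2)}\circ\cdots\circ E_{(\alpha_d,l_{d-1})}\circ E_{(\alpha_1,\dots,\alpha_d)},$$

where $\alpha_j\le c_j$ and $l_j\le2^t$.

Write $\mathcal V=\sum_lU_l^{(1)}\circ\cdots\circ U_l^{(d)}$. In the modes $j=1$ and $j=d$, map $E_{(\alpha,l)}$ to block $\alpha$ of $U_l^{(j)}$. In an intermediate mode $j$, map $E_{(\alpha,l,l')}$ to block $\alpha$ of $U_l^{(j)}$ if $l=l'$, and to zero otherwise. Only the terms with $l_1=\cdots=l_{d-1}$ survive, and the image is $\operatorname{cut}(\mathcal V)$. ∎

THEOREM 4.5. *Assume Hypotheses R and H, and fix $N\ge3$ and $\delta>0$. Consider any sequence of formats of order $N$ with $n\to\infty$ entries. If*

$$R\ge(1+\varepsilon)u_1+n^\delta u_2,$$

*then $\mathsf S_R$ is hitting. If also $R<R_{\rm gen}$, there is no direct method for rank $R$.*

*Proof.* Number the modes so that $u_1=I_{d+1}\cdots I_N\le I_1\cdots I_d$. If $d=1$, every tensor has rank at most $u_1$, and there is nothing to prove. So let $d\ge2$.

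*Step* 1: *an auxiliary format.* Put $t=(d-1)t_0$, and take $c_1,\dots,c_d$ and $c$ from Lemma 4.4. By (3.3), $c\le w$. Define

$$\tilde I_j=c_jI_j\ \ (j\le d),\qquad\tilde I_j=I_j\ \ (d<j<N),\qquad\tilde I_N=\lceil I_N/c\rceil,$$

and let $L=\tilde I_{d+1}\cdots\tilde I_N$. The number $u_1/I_N$ is either 1 or the capacity of another unfolding, so it is at most $u_2$. Hence

$$cL\le u_1+wu_2.\tag{4.4}$$

An unfolding that separates two of the first $d$ modes has capacity at most $u_2$ in the original format. Its capacity in the auxiliary format is therefore at most $wu_2$.

*Step* 2: *splitting the first $d$ modes.* Let $\mathcal E_1,\dots,\mathcal E_L$ be the unit coordinate tensors in the last $N-d$ modes of the auxiliary format. For $1\le j\le d$, let $\mathsf Y_j$ be the set of tensors

$$\sum_{s=1}^L\mathcal V_s\circ\mathcal E_s+\mathcal T',\qquad\operatorname{rank}\mathcal V_s\le r_0^{\,d-j},\quad\operatorname{rank}\mathcal T'\le R_j,\tag{4.5}$$

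where both ranks are taken with the first $j$ modes merged into one. Here

$$R_d=0,\qquad R_j=r_0R_{j+1}+2w^{11N}u_2.$$

We show by descending induction that $\mathsf Y_j$ is hitting. The set $\mathsf Y_d$ is the whole space.

Suppose that $\mathsf Y_{j+1}$ is hitting. Writing out the rank-1 terms in (4.5) puts this set in the form (4.1). The $\mathbf Y_s$ are arbitrary matrices of size $(\tilde I_1\cdots\tilde I_j)\times\tilde I_{j+1}$, and the $\mathcal Z_s(\theta)$ are rank-1 tensors in the remaining modes. Apply Lemma 4.2, transposing these matrices if necessary. By Lemma 4.3, we may take $\rho=w^{11(N-1)}u'$.

Each existing term is replaced by at most $r_0$ terms with the same factors in the remaining modes. By (4.3) and Step 1, the new remainder has rank at most

$$w^{10}\cdot w^{11(N-1)}\cdot2wu_2=2w^{11N}u_2.$$

Thus $\mathsf Y_j$ is hitting. In particular $\mathsf Y_1$ is hitting, and $R_1\le w^{11N+1}u_2$.

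*Step* 3: *return to the original format.* Move the block indices $\alpha_j\le c_j$ from the first $d$ modes to mode $N$, and keep the first $I_N$ indices of that mode. This is a surjective linear map onto the original tensor space. It takes $\mathsf Y_1$ to a hitting set.

The image of $\mathcal T'$ has rank at most $cR_1\le w^{11N+2}u_2$. The image of $\mathcal V_s\circ\mathcal E_s$ is obtained from $\operatorname{cut}(\mathcal V_s)$ by a linear map in the last mode and outer products with unit vectors. Since $\operatorname{rank}\mathcal V_s\le2^t$, Lemma 4.4 and (3.3) bound its border rank by $(1+\varepsilon)c$. By (4.4), the total border rank is at most

$$(1+\varepsilon)cL+w^{11N+2}u_2\le(1+\varepsilon)u_1+w^{11N+3}u_2.$$

For $\gamma<\delta/(11N+3)$, this is at most $R$. Hence $\mathsf S_R$ is hitting, and Lemma 2.4 gives the last assertion. ∎

COROLLARY 4.6. *Assume Hypotheses R and H. Let the order be fixed and all dimensions be at least 2. Suppose that $n^\delta u_2\le u_1\le\sqrt n/4$ for a fixed $\delta>0$, and that the unfolding of capacity $u_1$ has at least two modes on its longer side. Then a direct method exists for $R\le u_1$, and none exists for $(1+2\varepsilon)u_1\le R<R_{\rm gen}$.*

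*Proof.* The longer side has dimension $n/u_1\ge16u_1$. Use Proposition 2.2(ii), and Theorem 4.5 with $\delta/2$ in place of $\delta$. ∎

## 5. Examples.

The table lists formats covered by Corollaries 3.5 and 4.6, with $m\to\infty$ and dimensions rounded to integers. The thresholds are conditional on the hypotheses. The last two columns are correct up to a factor $1+o(1)$.

| Format | $u_2$ | Threshold for direct methods | Parameter count (1.2) |
|---|---|---|---|
| $m\times m\times m^{3/2}$ | $m$ | $m^{3/2}$ | $m^2$ |
| $m\times m\times m^2/3$ | $m$ | $m^2/3$ | $m^2$ |
| $m\times m\times m\times m^{5/2}$ | $m^2$ | $m^{5/2}$ | $m^3$ |
| $m^2\times m^4\times m^5\times m^6$ | $m^7$ | $m^8$ | $m^{11}$ |

In the last row the threshold exceeds every dimension. The first and fourth modes together play the part of the long mode.

For the format $m\times\cdots\times m$ of order $N$, we have $u_1=u_2=m^{\lfloor N/2\rfloor}$. Proposition 2.2 reaches $m^{\lfloor N/2\rfloor}/16$, and Theorem 4.5 excludes ranks from $m^{\lfloor N/2\rfloor+\delta}$ up to the generic rank, for every fixed $\delta>0$. We do not determine the leading constant in this case.

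## 6. Conclusion.

If random rank-metric codes are hard to decode, then the condition $R\le K$ of [10] is asymptotically necessary for direct methods below the generic rank, whenever $K$ exceeds the other dimensions by a polynomial factor. With the corresponding hypothesis for the Hamming metric, the same holds in every fixed order when one unfolding dominates the others by a polynomial factor. In the ranges of Corollaries 3.5 and 4.6, simultaneous diagonalization attains the threshold.

The obstruction is the absence of efficiently computable equations, so it also applies to every nonlinear flattening of polynomial size with admissible entries. It does not apply to approximation methods that exploit metric properties of the components. For random components, such methods can go beyond the unfolding ranks [19].
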